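\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{wasysym}
\usepackage{hyperref}

\newcommand{\oc}{{\text{\fullmoon}}}
\newcommand{\bc}{{\text{\newmoon}}}
\newcommand{\Dm}{\Diamond}
\newcommand{\ph}{\varphi}
\newcommand{\ps}{\psi}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\clon}{\mathsf{CLoN}}
\newcommand{\eclon}{\mathsf{CLoNE}}
\newcommand{\ax}[1]{\mathsf{#1}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\Lo}{\mathit{Lo}}
\newcommand{\Hi}{\mathit{Hi}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\da}{\mathfrak{a}}
\newcommand{\db}{\mathfrak{b}}
\newcommand{\co}[1]{\overline{#1}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
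\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Limits of Finite Axiomatizability for Modal Extensions of \textsf{CLoN} with Bi-neighborhood Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how far finite calculi can follow the bi-neighborhood semantics of Vaz Silva and Skurt for modal extensions of $\clon$. Apart from the iterative axiom $\ax 4$, their correspondence lemmas cover thirty non-trivial axioms. We classify the frame classes defined by all combinations of these. For exactly $14{,}336$ combinations, the logic of the class cannot be axiomatized in finitely many variables, even with rules valid in the class. For all others, finitely many axioms give strong completeness. Up to exchanging the two modalities there is one minimal bad combination, and it has three members. No effective classification extends to arbitrary axioms of modal depth one: there finite axiomatizability is undecidable, already with one modality. Over classical logic, both phenomena are excluded by a theorem of Lewis.
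\end{abstract}

\section*{Introduction}

This paper is about the reach of the semantics that Vaz Silva and Skurt \cite{VS} have given to non-normal modal logics over $\clon$, which is positive classical logic together with a negation about which nothing is postulated \cite{BDK}. They prove completeness for a basic system $\eclon$ and for those of its extensions that are canonical, and they match a list of further axioms with frame conditions. They do not settle whether the frame classes so obtained have finite complete calculi. We will see that some do not. The smallest example is defined by three axioms from their list:
\begin{equation}\label{eq:core}
\begin{gathered}
\Box(\neg p\vee\neg q)\to\neg\Box p\vee\neg\Box q,\qquad
\neg\Box p\to\neg\Dm p,\\
\neg\Dm p\wedge\neg\Dm q\to\Dm(\neg p\wedge\neg q).
\end{gathered}
\end{equation}
These axioms are incomplete for their frames, and so is every calculus whose additional axioms and rules are valid in those frames and use a bounded number of variables.

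There are two reasons to expect otherwise. First, none of the axioms nests modal operators. Over classical logic, finitely many such \emph{non-iterative} axioms are always complete for their neighborhood frames, as Lewis \cite{Lewis} showed. Surendonk \cite{Sur} strengthened this to strong completeness, and Forster and Schr\"oder \cite{FS} gave a coalgebraic proof. Second, the semantics is adapted from frameworks for classical and \textsf{FDE}-based logics \cite{DON,DS} that come with complete finite calculi. In those settings, however, every formula is equivalent to a negation. In $\clon$ it is not, and the language can inspect a rejection neighborhood only at the values of negated formulas. The frame conditions speak about all sets, so they can pass information along long chains that no formula observes.

We prove two main results. Theorem \ref{thm:main} decides finite axiomatizability for every combination of the axioms in Lemmas 3.1--3.3 of \cite{VS}, with the exception of $\ax 4$. It also shows that within this family valid rules finitely axiomatize no more classes than axioms do, which bears on a question raised in \cite[Section 4]{VS}. Theorem \ref{thm:undec} shows that for arbitrary non-iterative axioms the same problem is undecidable.

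Several tools are borrowed. Our completeness argument adapts Lewis's use of finite Boolean algebras and Surendonk's use of compactness, with diagram formulas in the manner of Jankov and Fine (see \cite[Ch.~9]{CZ}). The lower bounds follow the pigeonhole method of Maksimova, Skvortsov and Shehtman \cite{MSS}; see \cite{HKKM} for a modal application. Our notion of width is an analogue of boundedness of Datalog programs, which is undecidable \cite{GMSV}. Tilings have also been used recently to show that a different property of universally defined frame classes, namely having a decidable logic, is undecidable \cite{Mich}.

Section \ref{sec:base} recalls $\eclon$ and its frames. Section \ref{sec:flat} gives one criterion for finite axiomatizability and one against it. In Section \ref{sec:ext} these yield the two main theorems, with the combinatorial lemmas proved in the appendix. Section \ref{sec:phil} gives the example \eqref{eq:core} a deontic reading, and Section \ref{sec:final} lists what remains open.

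\section{\textsf{CLoN} and \textsf{CLoNE}}\label{sec:base}

Formulas are built from propositional variables by $\neg,\Box,\Dm,\wedge,\vee,\to$. The symbols $\oc$ and $\bc$ range over $\{\Box,\Dm\}$. We use the version of $\eclon$ from \cite[Section 3]{VS}. It has the axiom schemes of positive classical logic, modus ponens, and the extensionality rules
\[
\ph\eq\ps\,/\,\oc\ph\eq\oc\ps,\qquad\qquad
\neg\ph\eq\neg\ps\,/\,\neg\oc\ph\eq\neg\oc\ps .
\]
Axioms count as rules without premises. For a set $\mR$ of rules, $\eclon+\mR$ is the set of formulas derivable when all substitution instances of members of $\mR$ are added to the calculus. For such a logic $L$, we write $\Pi\vdash_L\ph$ if $\ph$ follows from $L\cup\Pi$ by modus ponens.

A \emph{prime $L$-theory} is a proper subset of the set of formulas that is closed under $\vdash_L$ and contains a disjunct of each disjunction in it. Membership in a prime theory obeys the classical truth tables for $\wedge,\vee,\to$. We use the Extension Lemma \cite[Lemma 2.11]{VS}: if $\Pi\nvdash_L\ph$, then some prime $L$-theory includes $\Pi$ and omits $\ph$.

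\begin{definition}
A \emph{frame} is a non-empty set $W$ with four functions $N^+_\Box$, $N^+_\Dm$, $N^-_\Box$, $N^-_\Dm$ from $W$ to $\mathcal{PP}W$. A \emph{model} over it assigns to every formula a \emph{verification set} $[\ph]^+\subseteq W$ and a \emph{rejection set} $[\ph]^-\subseteq W$ such that
\begin{align*}
[\neg\ph]^+&=[\ph]^-, & [\ph\to\ps]^+&=\co{[\ph]^+}\cup[\ps]^+,\\
[\ph\wedge\ps]^+&=[\ph]^+\cap[\ps]^+, & [\oc\ph]^+&=\{w\mid[\ph]^+\in N^+_\oc(w)\},\\
[\ph\vee\ps]^+&=[\ph]^+\cup[\ps]^+, & [\oc\ph]^-&=\{w\mid[\ph]^-\in N^-_\oc(w)\}.
\end{align*}
Here $\co X=W\setminus X$. Both sets of a variable, and the rejection sets of formulas with main connective $\neg,\wedge,\vee$ or $\to$, may be chosen freely.
\end{definition}

A formula is \emph{true in a model} if its verification set is $W$. As in \cite{VS}, a rule is \emph{valid} in a class $\mK$ of frames if it preserves truth in every model over a member of $\mK$. We write $L(\mK)$ for the set of valid formulas. We write $\Pi\vDash_\mK\ph$ if $\bigcap_{\ps\in\Pi}[\ps]^+\subseteq[\ph]^+$ in all those models. Composing a model with a substitution gives a model, so instances of valid rules are valid. The axioms and rules of $\eclon$ are valid in every class.

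\begin{definition}
A class $\mK$ of frames is
\begin{enumerate}
\item \emph{finitely axiomatizable} if there is a finite set $\mathcal A$ of axioms such that $\vdash_{\eclon+\mathcal A}$ and $\vDash_\mK$ coincide, for arbitrary sets of premises;
\item \emph{unbounded} if $\eclon+\mR\neq L(\mK)$ for every $k$ and every set $\mR$ of rules that are valid in $\mK$ and have at most $k$ variables each.
\end{enumerate}
\end{definition}

\begin{remark}
The two properties exclude each other, but neither is defined as the failure of the other. The first asks for strong completeness without new rules. The second rules out even weak completeness, and allows $\mR$ to be infinite.
\end{remark}

\section{Flat extensions of \textsf{CLoNE}}\label{sec:flat}

\subsection{Flat axioms and diagrams}

\begin{definition}
For $i\le m$ let $\ell_i$ be one of $p_i$ and $\neg p_i$. A \emph{flat axiom} is a formula
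\[
\alpha_1\wedge\dots\wedge\alpha_r\to\beta_1\vee\dots\vee\beta_s\qquad(r,s\ge1)
\]
in which some $\alpha_j$ contains a modal operator, and every $\alpha_j$ and $\beta_j$ has one of the forms on the left:
\begin{center}
\begin{tabular}{l|l}
formula & reading\\\hline
$\ell_i$ & $w\in X_i$\\
$\oc\, t(\ell_1,\dots,\ell_m)$, with $t$ a term in $\wedge,\vee,\to$ & $t(X_1,\dots,X_m)\in P_\oc$\\
$\neg\oc p_i$, provided that $\ell_i=\neg p_i$ & $X_i\in R_\oc$
\end{tabular}
\end{center}
Its \emph{condition} says that the implication, read as on the right, holds for all $X_1,\dots,X_m$. Terms are evaluated by the Boolean operations on sets.
\end{definition}

The sets $[\ell_i]^+$ can be chosen freely and independently. Hence a frame validates a flat axiom iff its condition holds at every $w$, for all subsets of $W$, with $P_\oc=N^+_\oc(w)$ and $R_\oc=N^-_\oc(w)$. A world at which all four families are empty satisfies every such condition.

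For the rest of this section $\Gamma$ is a finite set of flat axioms, and $\Fr(\Gamma)$ is the class of frames validating it. The next definition describes a world whose rejection neighborhoods are only partly known.

\begin{definition}
A \emph{diagram} $\da$ consists of a finite field $\mB$ of subsets of a set $W$, a point $w\in W$, families $P_\Box,P_\Dm\subseteq\mB$, a family $\mV\subseteq\mB$ of \emph{visible} sets, and families $R^0_\Box,R^0_\Dm\subseteq\mV$. A \emph{solution} of $\da$ (for $\Gamma$) is a pair $R_\Box,R_\Dm\subseteq\mB$ such that $R_\oc\cap\mV=R^0_\oc$ and the conditions of $\Gamma$ hold for all sets in $\mB$.

The \emph{restriction} of $\da$ to a subfield $\mC$ is obtained by intersecting all the families with $\mC$. We say that $\Gamma$ has \emph{width at most $k$} if a diagram is solvable whenever all its restrictions to subfields generated by at most $k$ sets are solvable.
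\end{definition}

Note that a solution of a diagram restricts to a solution of each of its restrictions.

\subsection{Soundness}

Given a diagram $\da$, take a variable $p_X$ for each $X\in\mB$. Put $\ell_X=\neg p_X$ if $X$ is visible, and $\ell_X=p_X$ otherwise. The \emph{tests} of $\da$ are the following formulas:
\begin{itemize}
\item $\ell_X$ for $X\in\mB$, which is \emph{affirmed} if $w\in X$;
\item $\oc\,t(\ell_{X_1},\dots,\ell_{X_m})$, for $\oc\,t$ occurring in $\Gamma$ and $X_i\in\mB$, which is affirmed if $t(X_1,\dots,X_m)\in P_\oc$;
\item $\neg\oc p_X$ for $X\in\mV$, which is affirmed if $X\in R^0_\oc$.
\end{itemize}
A test that is not affirmed is \emph{denied}. For instance, $\ell_W$ is affirmed and $\ell_\varnothing$ is denied. Let $\delta(\da)$ be the implication from the conjunction of the affirmed tests to the disjunction of the denied tests.

\begin{lemma}[Soundness]\label{lem:sound}
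If $\da$ has no solution, then $\delta(\da)$ is valid in $\Fr(\Gamma)$.
\end{lemma}

\begin{proof}
Suppose that $\delta(\da)$ fails at a world $u$ of a model over a frame in $\Fr(\Gamma)$. Then exactly the affirmed tests are verified at $u$. Put $X'=[\ell_X]^+$ and $R_\oc=\{X\in\mB\mid X'\in N^-_\oc(u)\}$. For visible $X$ we have $X'=[p_X]^-$, so $X\in R_\oc$ iff $u\in[\neg\oc p_X]^+$ iff $X\in R^0_\oc$. Each atomic statement in a condition of $\Gamma$ has the same truth value for $X_1,\dots,X_m$ in $\da$, with these $R_\oc$, as it has for $X'_1,\dots,X'_m$ at $u$. So $R_\Box,R_\Dm$ is a solution.
\end{proof}

\subsection{Completeness}

\begin{theorem}[Completeness]\label{thm:upper}
If $\Gamma$ has width at most $k$ for some $k$, then $\Fr(\Gamma)$ is finitely axiomatizable.
\end{theorem}

\begin{proof}
Let $L$ be $\eclon$ extended by the formulas $\delta(\db)$, where $\db$ is an unsolvable diagram whose field is generated by at most $k$ sets. Up to renaming of variables there are finitely many of them, and $L$ is sound by Lemma \ref{lem:sound}.

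Let $W_L$ be the set of prime $L$-theories, and put $|\ph|=\{\Delta\in W_L\mid\ph\in\Delta\}$. For each $\Delta\in W_L$ we will find families $N^\pm_\oc(\Delta)$ that satisfy the conditions of $\Gamma$ at $\Delta$ and, for all $\ph$,
\begin{equation}\label{eq:can}
|\ph|\in N^+_\oc(\Delta)\iff\oc\ph\in\Delta,\qquad
|\neg\ph|\in N^-_\oc(\Delta)\iff\neg\oc\ph\in\Delta .
\end{equation}
Then $[\ph]^+=|\ph|$ and $[\ph]^-=|\neg\ph|$ define a model over a frame in $\Fr(\Gamma)$, and the Extension Lemma gives strong completeness.

Fix $\Delta$, and treat the statements ``$X\in N^\pm_\oc(\Delta)$'' as propositional atoms. Each instance of a condition or of \eqref{eq:can} involves finitely many atoms. By compactness it is enough to satisfy the conditions together with \eqref{eq:can} for finitely many $\ph$. Let $\Phi$ be a finite set containing these formulas, their negations, and some formula outside $\Delta$. Let $\Phi^*$ be its closure under $\wedge,\vee,\to$.

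Choose $W_0\subseteq W_L$ with $\Delta\in W_0$, consisting of one representative $\Delta'$ for each \emph{proper} subset of $\Phi$ of the form $\Delta'\cap\Phi$. Put $\|\chi\|=|\chi|\cap W_0$. The formulas in $\Phi$ separate the points of $W_0$, and $\chi\to\bigwedge\Phi$ defines the complement of $\|\chi\|$. So every subset of $W_0$ is $\|\chi\|$ for some $\chi\in\Phi^*$. A prime theory either agrees with a member of $W_0$ on $\Phi^*$ or includes $\Phi^*$. Therefore $\|\chi\|=\|\chi'\|$ implies $\chi\eq\chi'\in L$ for $\chi,\chi'\in\Phi^*$. By the extensionality rules, the following defines a diagram on $\mathcal PW_0$ with point $\Delta$:
\begin{gather*}
\|\chi\|\in P_\oc\iff\oc\chi\in\Delta\quad(\chi\in\Phi^*),\qquad
\mV=\{\|\neg\ps\|\mid\neg\ps\in\Phi\},\\
\|\neg\ps\|\in R^0_\oc\iff\neg\oc\ps\in\Delta\quad(\neg\ps\in\Phi).
\end{gather*}

Suppose that it is unsolvable. Then so is some restriction $\db$ generated by at most $k$ sets. In $\delta(\db)$, replace $p_X$ by a formula $\ps$ with $\neg\ps\in\Phi$ and $X=\|\neg\ps\|$ if $X$ is visible, and by a formula $\chi\in\Phi^*$ with $X=\|\chi\|$ otherwise. The affirmed tests become members of $\Delta$ and the denied tests become non-members. This contradicts $L\subseteq\Delta$.

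So there is a solution $R_\Box,R_\Dm$. For $X\subseteq W_L$, put $X\in N^+_\oc(\Delta)$ iff $X\cap W_0\in P_\oc$, and $X\in N^-_\oc(\Delta)$ iff $X\cap W_0\in R_\oc$. The map $X\mapsto X\cap W_0$ is a Boolean homomorphism that does not affect membership of $\Delta$, so the conditions hold. The required instances of \eqref{eq:can} hold by construction.
\end{proof}

\subsection{Incompleteness}

\begin{definition}
A \emph{$k$-counterexample} for $\Gamma$ is an unsolvable diagram $\da$ such that
\begin{enumerate}
\item $\mB=\mathcal PW$, the sets $\varnothing$ and $\{w\}$ are visible, and
\item its restriction to any subfield generated by $\mV$ and at most $k$ further sets is solvable.
\end{enumerate}
The \emph{frame of $\da$} has worlds $W$, with $N^+_\oc(w)=P_\oc$ and $N^-_\oc(w)=R^0_\oc$, and with all families empty at the other worlds. A model over it is \emph{tame} if all its rejection sets are visible.
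\end{definition}

In this frame both sets of a formula $\oc\ph$ belong to $\{\varnothing,\{w\}\}$. So any assignment to the variables with visible rejection sets extends to a tame model: take $\varnothing$ for all remaining free choices.

\begin{theorem}[Incompleteness]\label{thm:lower}
Let $\da$ be a $k$-counterexample for $\Gamma$, and let $\mR$ be a set of rules valid in $\Fr(\Gamma)$ with at most $k$ variables each. Then every member of $\eclon+\mR$ is true in every tame model over the frame of $\da$. If $\Gamma$ has a $k$-counterexample for every $k$, then $\Fr(\Gamma)$ is unbounded.
\end{theorem}

\begin{proof}
Fix a tame model, a rule in $\mR$ and a substitution $\sigma$. We show that the $\sigma$-instance of the rule preserves truth in the model. We may assume that $\sigma$ sends all variables outside the rule to $\sigma p$, for one variable $p$ of the rule. Let $\mC$ be the field generated by $\mV$ and the at most $k$ sets $[\sigma q]^+$, with $q$ a variable. All sets $[\sigma\ph]^-$ lie in $\mV$ by tameness, and all sets $[\sigma\ph]^+$ lie in $\mC$ by induction on $\ph$.

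Take a solution $R_\Box,R_\Dm$ of the restriction to $\mC$. Form a frame whose worlds are the atoms of $\mC$, identifying sets of atoms with members of $\mC$. Give the atom $\{w\}$ the families $P_\oc\cap\mC$ and $R_\oc$, and give all other atoms empty families. This frame is in $\Fr(\Gamma)$. Since $R_\oc$ and $R^0_\oc$ agree on $\mV$, the assignment $\ph\mapsto[\sigma\ph]^\pm$ is a model over it. The rule preserves truth in that model, which is what we needed. The first claim follows by induction on derivations.

The formula $\delta(\da)$ fails at $w$ in a tame model with $[\ell_X]^+=X$ for all $X$. So it is not in $\eclon+\mR$, although it is valid by Lemma \ref{lem:sound}. This gives the second claim.
\end{proof}

\section{Extensions of \textsf{CLoNE}}\label{sec:ext}

\subsection{Multimodal Extensions}

Consider the following axioms and their conditions. They are the axioms of \cite[Lemmas 3.1--3.3]{VS} other than $\ax4$, with $\ax M$, $\ax K$ and $\ax M^-$ put into equivalent flat form. We write $\ax V$ for the axiom called $\ax M_\vee$ there.
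\begin{center}\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
$\ax M_\oc$ & $\oc(p\wedge q)\to\oc p$ & $X\cap Y\in P_\oc\Rightarrow X\in P_\oc$\\
$\ax C_\oc$ & $\oc p\wedge\oc q\to\oc(p\wedge q)$ & $X,Y\in P_\oc\Rightarrow X\cap Y\in P_\oc$\\
$\ax K_\oc$ & $\oc p\wedge\oc(p\to q)\to\oc q$ & $X,\co X\cup Y\in P_\oc\Rightarrow Y\in P_\oc$\\
$\ax V_\oc$ & $\oc(p\vee q)\to\oc p\vee\oc q$ & $X\cup Y\in P_\oc\Rightarrow X\in P_\oc$ or $Y\in P_\oc$\\
$\ax T_\oc$ & $\oc p\to p$ & $X\in P_\oc\Rightarrow w\in X$\\
$\ax M^-_\oc$ & $\oc(\neg p\wedge\neg q)\to\neg\oc p$ & $X\cap Y\in P_\oc\Rightarrow X\in R_\oc$\\
$\ax C^-_\oc$ & $\neg\oc p\wedge\neg\oc q\to\oc(\neg p\wedge\neg q)$ & $X,Y\in R_\oc\Rightarrow X\cap Y\in P_\oc$\\
$\ax V^-_\oc$ & $\oc(\neg p\vee\neg q)\to\neg\oc p\vee\neg\oc q$ & $X\cup Y\in P_\oc\Rightarrow X\in R_\oc$ or $Y\in R_\oc$\\
$\ax T^-_\oc$ & $\neg\oc p\to\neg p$ & $X\in R_\oc\Rightarrow w\in X$\\
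$\ax D_{\oc\bc}$ & $\oc p\to\bc p$ & $P_\oc\subseteq P_\bc$\\
$\ax D^-_{\oc\bc}$ & $\neg\oc p\to\neg\bc p$ & $R_\oc\subseteq R_\bc$\\
$\ax I^1_{\oc\bc}$ & $\neg\oc p\to\bc\neg p$ & $R_\oc\subseteq P_\bc$\\
$\ax I^2_{\oc\bc}$ & $\oc\neg p\to\neg\bc p$ & $P_\oc\subseteq R_\bc$
\end{tabular}
\end{center}
In $\ax D$ and $\ax D^-$ we omit the trivial case $\oc=\bc$. This leaves $18+4+8=30$ axioms, which we call \emph{standard}.

\begin{remark}
In \cite{VS}, $\ax K$ is matched with the conjunction of the conditions for $\ax M$ and $\ax C$. That conjunction is sufficient but not necessary: if $P_\oc=\{X\}$ with $X\neq W$, then $\ax K_\oc$ holds vacuously and $\ax M_\oc$ fails. We use the exact condition. The stronger one is covered below as the combination $\{\ax M_\oc,\ax C_\oc\}$.
\end{remark}

Let $\Theta=\{\ax V^-_\Box,\ax D^-_{\Box\Dm},\ax C^-_\Dm\}$ be the set displayed in \eqref{eq:core}. Taking $X=Y$ in its conditions gives
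\begin{equation}\label{eq:chain}
P_\Box\subseteq R_\Box\subseteq R_\Dm\subseteq P_\Dm .
\end{equation}
So the conditions of $\Theta$ imply those of the first five members of
\[
H=\{\ax D_{\Box\Dm},\ \ax I^1_{\Box\Dm},\ \ax I^1_{\Dm\Dm},\ \ax I^2_{\Box\Box},\ \ax I^2_{\Box\Dm},\ \ax D^-_{\Dm\Box},\ \ax T_\Box\}.
\]
We also need five sets drawn from seven further axioms:
\begin{align*}
G_1&=\{\ax M_\Box,\ax M_\Dm,\ax M^-_\Box,\ax C_\Box,\ax K_\Box\}, &
G_4&=\{\ax M^-_\Box,\ax C_\Box,\ax K_\Box,\ax V_\Dm\},\\
G_2&=\{\ax M_\Box,\ax M_\Dm,\ax M^-_\Box,\ax V_\Dm\}, &
G_5&=\{\ax C_\Box,\ax K_\Box,\ax V_\Dm,\ax K_\Dm\}.\\
G_3&=\{\ax M_\Dm,\ax M^-_\Box,\ax K_\Box,\ax V_\Dm\},
\end{align*}

\begin{definition}
A set $\Gamma$ of standard axioms is \emph{critical} if, possibly after exchanging $\Box$ and $\Dm$ throughout $\Gamma$, we have $\Theta\subseteq\Gamma\subseteq\Theta\cup H\cup G_j$ for some $j\le5$.
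\end{definition}

The next lemma describes how information travels under $\Theta$. In a diagram, write $P=P_\Box$ and $Q=\mB\setminus P_\Dm$. An \emph{edge} is a pair $e=(B,A)$ with $B\in Q$, $A\in P$ and $B\subseteq A$. Two edges are \emph{adjacent} if they have the same first or the same second component. Given a solution, call $Z\in\mB$ \emph{large at $e$} if $B\cup(A\cap Z)\in R_\Box$.

\begin{lemma}\label{lem:edge}
In every solution for a set of axioms including $\Theta$, the following hold for each edge $e=(B,A)$.
\begin{enumerate}
\item Exactly one of $Z$ and $\co Z$ is large at $e$, and $W$ is large at $e$.
\item If $Z$ and $Z'$ are large at $e$, then $Z\cap Z'\cap(A\setminus B)\neq\varnothing$.
\item If $B\subseteq X\in R_\Dm$, then $X$ is large at $e$. If $Y\subseteq A$ and $Y\notin R_\Box$, then $\co Y$ is large at $e$.
\item Adjacent edges have the same large sets.
\item If $(B_1,A_1),\dots,(B_n,A_n)$ are edges, each adjacent to the next, then $\bigcap_i(A_i\setminus B_i)\neq\varnothing$.
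\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:critical}
A critical set has a $k$-counterexample for every $k$.
\end{lemma}

\begin{lemma}\label{lem:width}
A set of standard axioms that is not critical has width at most $8$.
\end{lemma}

The three lemmas are proved in the appendix.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\Gamma$ be a set of standard axioms. If $\Gamma$ is critical, then $\Fr(\Gamma)$ is unbounded. Otherwise $\Fr(\Gamma)$ is finitely axiomatizable. Exactly $14{,}336$ of the $2^{30}$ sets are critical.
\end{theorem}

\begin{proof}
Combine Lemma \ref{lem:critical} with Theorem \ref{thm:lower}, and Lemma \ref{lem:width} with Theorem \ref{thm:upper}.

For the count, $56$ sets are included in some $G_j$: there are $8$ with $\ax K_\Dm$, $16$ with $\ax V_\Dm$ but not $\ax K_\Dm$, and $32$ with neither. The seven members of $H$ are optional. No set is critical in both orientations, since $\ax V^-_\Dm\notin\Theta\cup H\cup G_j$. The total is $2\cdot2^7\cdot56=14{,}336$.
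\end{proof}

\begin{corollary}
Let $\Gamma$ be a set of standard axioms.
\begin{enumerate}
\item If $\Gamma$ includes neither $\Theta$ nor its mirror image, then $\Fr(\Gamma)$ is finitely axiomatizable. In particular this holds if $\Gamma$ has at most two members or uses one modality, so the example \eqref{eq:core} is optimal in both respects.
\item If finitely many rules valid in $\Fr(\Gamma)$ axiomatize its logic, then so do finitely many axioms.
\end{enumerate}
\end{corollary}

\begin{remark}
The finite axiomatization is the one constructed in Theorem \ref{thm:upper}, and we do not claim that $\Gamma$ itself suffices. The boundary is also sensitive to small changes. For example, $\Fr(\Theta\cup\{\ax T_\Box\})$ is unbounded, while $\Fr(\Theta\cup\{\ax T_\Dm\})$ is finitely axiomatizable.
\end{remark}

\subsection{Monomodal Extensions}

With standard axioms, one modality never causes trouble. We now show that with arbitrary flat axioms it does, and that no algorithm can tell when.

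A \emph{tile set} $\mathcal T$ consists of tiles $1,\dots,r$, where $r\ge1$, and two relations saying which tile may stand to the right of which, and which may stand above which. By Berger's theorem \cite{Berger}, it is undecidable whether a given tile set tiles $\mathbb Z^2$. By compactness, it does so iff it tiles every finite square.

Write $X\leadsto Y$ if $w\notin X$, $w\notin Y$, and $X$, $Y$ and $\co X\cup Y$ all belong to $P_\Box$. A \emph{path} is a sequence of sets, not necessarily distinct, each related by $\leadsto$ to the next. For paths $X_0,X_1,\dots$ and $Y_0,Y_1,\dots$ and a tile $c$, put
\[
t_c(i,j)=(\co{X_i}\cup X_{i+c})\cap(\co{Y_{j+1}}\cup Y_j).
\]
We read $t_c(i,j)\in P_\Box$ as saying that tile $c$ lies at $(i,j)$. Consider the following conditions, where (ii)--(iv) range over all paths $X_0,\dots,X_{r+1}$ and $Y_0,Y_1,Y_2$:
\begin{enumerate}
\item[(i)] if $X\leadsto Y$ and $X\in R_\Box$, then $Y\in R_\Box$;
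\item[(ii)] $t_c(0,0)\in P_\Box$ for some tile $c$;
\item[(iii)] $t_c(0,0)$ and $t_{c'}(1,0)$ are not both in $P_\Box$, if $c'$ may not stand to the right of $c$;
\item[(iv)] $t_c(0,0)$ and $t_{c'}(0,1)$ are not both in $P_\Box$, if $c'$ may not stand above $c$.
\end{enumerate}
These become conditions of flat axioms once the hypotheses $w\notin X$ are moved into the consequent. For instance, (i) is the condition of
\[
\neg\Box p\wedge\Box\neg p\wedge\Box\neg q\wedge\Box(\neg p\to\neg q)\to\neg\Box q\vee\neg p\vee\neg q .
\]
Let $\Gamma_{\mathcal T}$ be the resulting finite set of axioms. It is computable from $\mathcal T$ and does not mention $\Dm$. Only the displayed axiom contains a negation.

\begin{lemma}\label{lem:tiling}
If $\mathcal T$ does not tile $\mathbb Z^2$, then $\Gamma_{\mathcal T}$ has finite width. If it does, then $\Gamma_{\mathcal T}$ has a $k$-counterexample for every $k$.
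\end{lemma}

The proof is in the appendix.

\begin{theorem}[Undecidability]\label{thm:undec}
Given a finite set $\Gamma$ of flat axioms in the single modality $\Box$, it is undecidable whether $\Fr(\Gamma)$ is finitely axiomatizable. It is also undecidable whether $\Fr(\Gamma)$ is unbounded.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:tiling} and Theorems \ref{thm:upper} and \ref{thm:lower}, the class $\Fr(\Gamma_{\mathcal T})$ is unbounded if $\mathcal T$ tiles $\mathbb Z^2$, and finitely axiomatizable if it does not. Berger's theorem gives both claims.
\end{proof}

\section{Philosophical remarks}\label{sec:phil}

One motive in \cite{VS} for using neighborhoods is to discuss moral dilemmas without a commitment to aggregation. Read $\Box$ as obligation and $\Dm$ as possibility, and consider the principle that any $n$ obligations can be met together:
\[
\ax J_n\qquad \Box p_1\wedge\dots\wedge\Box p_n\to\Dm(p_1\wedge\dots\wedge p_n).
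\]
It is a bimodal relative of the rules $RD^+_n$ studied over classical logic in \cite{DLOP}. There the members of the hierarchy are postulated one at a time. Here three frame conditions impose all of them.

\begin{proposition}
Every $\ax J_n$ is valid in $\Fr(\Theta)$. If $\mR$ consists of rules valid in $\Fr(\Theta)$ with at most $k$ variables each, then $\ax J_n\notin\eclon+\mR$ for all $n>2^{k+6}$.
\end{proposition}

\begin{proof}
Suppose that $\ax J_n$ fails at a world, and put $A_i=[p_i]^+$ and $B=\bigcap_iA_i$. In the field generated by the $A_i$, the pairs $(B,A_i)$ are adjacent edges and $\bigcap_i(A_i\setminus B)=\varnothing$. This contradicts Lemma \ref{lem:edge}(5).

For the second claim, take diagram 2 from the proof of Lemma \ref{lem:critical}. A tame model with $[p_i]^+=W\setminus\{i\}$ refutes $\ax J_n$ at $w$, so Theorem \ref{thm:lower} applies.
\end{proof}

On these frames a dilemma $\Box p\wedge\Box q\wedge\neg\Dm(p\wedge q)$ therefore entails both $\Dm(p\wedge q)$ and its negation, although neither aggregation nor ``ought implies can'' is among the three axioms. As the logic is paraconsistent, this need not be unwelcome. It does show that over $\clon$, adopting a frame condition can be a much stronger commitment than adopting the axiom that corresponds to it.

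\section{Final remarks}\label{sec:final}

Among the frame classes defined by standard axioms, finite complete calculi with valid rules exist exactly for the non-critical ones. Among those defined by arbitrary flat axioms, the dividing line is not computable.

Three matters lie outside these results. We have not treated the iterative axiom $\ax4$. We have not treated the bases $\mathsf{CLuN}$ and $\mathsf{CLaN}$, where verification and rejection sets constrain each other. Finally, the lower bounds concern rules that are valid in the frames, which is the notion of soundness used in \cite{VS}. We leave open whether finitely many rules that are merely admissible can generate the logic of a critical class.

\appendix
\section*{Technical Appendix}

Throughout, the name of an axiom also stands for its condition.

\subsection*{Proof of Lemma \ref{lem:edge}}

\begin{proof}
Put $Z^e=B\cup(A\cap Z)$. By $\Theta$, of two sets whose union is in $P$ at least one is in $R_\Box$. Also, two sets whose intersection is in $Q$ are not both in $R_\Dm$, and hence not both in $R_\Box$.
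\begin{enumerate}
\item The sets $Z^e$ and $\co Z{}^e$ have union $A$ and intersection $B$. Moreover $W^e=A\in R_\Box$ by \eqref{eq:chain}.
\item Otherwise $Z^e\cap(Z')^e=B$.
\item Since $X\cap\co X{}^e=B$, the set $\co X$ is not large, so $X$ is. Since $Y\cup\co Y{}^e=A$, the set $\co Y$ is large.
\item Let $Z$ be large at $e$. If $e'=(B,A')$, then $Z^e\cap\co Z{}^{e'}=B$, so $\co Z$ is not large at $e'$, and $Z$ is. If $e'=(B',A)$, then $\co Z{}^e\cup Z^{e'}=A$ and $\co Z{}^e\notin R_\Box$, so again $Z$ is large at $e'$.
\item Put $Z_0=W$ and $Z_i=Z_{i-1}\cap(A_i\setminus B_i)$. Largeness of $Z$ at $(B_i,A_i)$ depends only on $Z\cap(A_i\setminus B_i)$. So by (1), (4) and induction, $Z_i$ is large at $(B_i,A_i)$. By (2), $Z_n\neq\varnothing$.\qedhere
\end{enumerate}
\end{proof}

\subsection*{Proof of Lemma \ref{lem:critical}}

\begin{proof}
For each $j\le5$ we give a diagram that is unsolvable for $\Theta$, and whose relevant restrictions are solvable for $\Theta\cup H\cup G_j$. It is then a $k$-counterexample for every $\Gamma$ in between.

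Fix $n>2^{k+6}$, and put $U=\{1,\dots,n\}$ and $W=U\cup\{w,v,z\}$, with $\mB=\mathcal PW$. We specify $P=P_\Box$ and $Q=\mB\setminus P_\Dm$:
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|l|l}
$j$ & members of $P$ & members of $Q$\\\hline
1 & $W$ & sets with at most one element\\
2 & $W$, and $W\setminus\{i\}$ for $i\in U$ & sets disjoint from $U$\\
3 & $W\setminus\{i,z\}$ for $i\in U$ & sets disjoint from $U$\\
4 & $\{w,v\}\cup I$ for $I\subseteq\{i,i+1\}\subseteq U$ & non-empty subsets of $U$\\
5 & as in 4 & as in 4, and all sets containing $z$
\end{tabular}
\end{center}
In diagrams 1--3 let $\mV=\{\varnothing,\{w\}\}$ and $R^0_\Box=R^0_\Dm=\varnothing$. In diagrams 4 and 5 let
\[
\mV=\{\varnothing,\{w\},\{w,1\},\{w,n\}\},\qquad R^0_\Box=R^0_\Dm=\{\{w\},\{w,1\}\}.
\]

\emph{The diagrams are unsolvable.} In diagrams 1--3, Lemma \ref{lem:edge}(5) is violated by the following edges, respectively:
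\[
(\{u\},W)\ \ (u\in W);\qquad(\{w,v,z\},W\setminus\{i\})\ \ (i\in U);\qquad(\{w,v\},W\setminus\{i,z\})\ \ (i\in U).
\]
In diagrams 4 and 5, suppose that $\{w,i\}\in R_\Box$ in a solution, with $i<n$. Then $\{v,i\}\notin R_\Box$, because $\{i\}\in Q$. Hence $\{w,i+1\}\in R_\Box$, because $\{w,v,i,i+1\}\in P$. Starting from $\{w,1\}$ we reach $\{w,n\}\in R_\Box$, contrary to the choice of $R^0_\Box$.

\emph{The axioms without negation hold.} Every member of $P$ contains $w$, which gives $\ax T_\Box$. The axioms $\ax M_\Box$, $\ax C_\Box$, $\ax M_\Dm$ and $\ax V_\Dm$ say, respectively, that $P$ is closed upwards, $P$ is closed under intersections, $Q$ is closed downwards, and $Q$ is closed under unions. From the table, each of them holds in diagram $j$ when it belongs to $G_j$. The axiom $\ax K_\Box$ is clear in diagram 1. One of $X$ and $\co X\cup Y$ always contains $z$, so $\ax K$ holds vacuously for a family none of whose members contains $z$. This gives $\ax K_\Box$ in diagrams 3--5 and $\ax K_\Dm$ in diagram 5.

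\emph{The restrictions are solvable.} Let $\mC$ be generated by $\mV$, $\{v\}$, $\{z\}$ and at most $k$ further sets. It is enough to solve the restriction to $\mC$. This field has at most $2^{k+5}$ atoms, so some atom $a\subseteq U$ has at least three elements. We take $R_\Box=R_\Dm=S$ for a suitable $S\subseteq\mC$. Both axioms $\ax D^-$ then hold, and the first five members of $H$ will follow from $\Theta$. It remains to check the visible sets, $\ax V^-_\Box$, $\ax C^-_\Dm$, and for $j\le4$ also $\ax M^-_\Box$.

In diagrams 1--3 let $S=\{X\in\mC\mid a\subseteq X\}$. Neither visible set is in $S$. Every member of $P\cap\mC$ omits at most one element of $U$, and so includes the atom $a$. This gives $\ax M^-_\Box$ and $\ax V^-_\Box$. No superset of $a$ is in $Q$, which gives $\ax C^-_\Dm$.

In diagram 4 pick $m\in a$. Since $\{1\},\{n\}\in\mC$, we have $1<m<n$. Let $S$ consist of those $X\in\mC$ for which at least one of the following holds:
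\begin{itemize}
\item $w,v\in X$;
\item $w\in X$ and $X\cap U\subseteq\{1,\dots,m-1\}$;
\item $v\in X$ and $X\cap U\subseteq\{m+1,\dots,n\}$.
\end{itemize}
Then $S\cap\mV=R^0_\Box$, and the first clause gives $\ax M^-_\Box$. Suppose that $X,Y\in\mC$ and $X\cup Y=\{w,v\}\cup I\in P$. Then $I\in\mC$ and $|I|\le2$, so $m\notin I$ and $I$ lies on one side of $m$. If $I$ lies below $m$, whichever of $X,Y$ contains $w$ is in $S$. If it lies above, whichever contains $v$ is in $S$. This gives $\ax V^-_\Box$. Now let $X,Y\in S$. If $X\cap Y$ contains $w$ or $v$, it is not in $Q$. Otherwise one of the two sets falls under the second clause and the other under the third. Then $X\cap Y\cap U=\varnothing$, and again $X\cap Y\notin Q$. This gives $\ax C^-_\Dm$.

In diagram 5 use the same $S$ with all sets containing $z$ removed. No visible set and no member of $P$ contains $z$, so the arguments for the visible sets and for $\ax V^-_\Box$ are unchanged. The argument for $\ax C^-_\Dm$ also applies, since now $z\notin X\cap Y$.
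\end{proof}

\subsection*{Proof of Lemma \ref{lem:width}}

\begin{proof}
Let $\Gamma$ be non-critical. Fix a diagram all of whose restrictions to subfields generated by at most $8$ sets are solvable, and call the solutions of these restrictions \emph{local}. Each standard condition involves at most two sets. So the conditions of $\Gamma$ that do not mention $R_\Box$ or $R_\Dm$ hold in the diagram.

\medskip\noindent\emph{Step 1: lower and upper bounds.}
Write $\langle X,Z\rangle$ for the field generated by $X$ and $Z$. Define $\Lo_\oc,\Hi_\oc\subseteq\mB$ by
\begin{align*}
X\in\Lo_\oc&\iff\text{for some $Z$, every solution on $\langle X,Z\rangle$ has $X\in R_\oc$},\\
X\notin\Hi_\oc&\iff\text{for some $Z$, every solution on $\langle X,Z\rangle$ has $X\notin R_\oc$}.
\end{align*}
In both cases we call $Z$ a \emph{witness}. The stated conclusion then holds in every local solution whose field contains $X$ and $Z$. We record five facts.
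\begin{enumerate}
\item[(a)] $\Lo_\oc\subseteq\Hi_\oc$, as one sees from a local solution containing a set and both of its supposed witnesses. Both families agree with $R^0_\oc$ on $\mV$.
\item[(b)] Any families with $\Lo_\oc\subseteq R_\oc\subseteq\Hi_\oc$ satisfy the axioms of types $\ax M^-$, $\ax T^-$, $\ax I^1$, $\ax I^2$ in $\Gamma$. Indeed, under $\ax M^-_\oc$, if $X\cap Y\in P_\oc$ then $X\in\Lo_\oc$ with witness $Y$. Likewise, a set that $\ax I^2$ requires is in the relevant $\Lo$, and a set that $\ax T^-$ or $\ax I^1$ forbids is outside the relevant $\Hi$.
\item[(c)] If $\ax D^-_{\oc\bc}\in\Gamma$, then $\Lo_\oc\subseteq\Lo_\bc$ and $\Hi_\oc\subseteq\Hi_\bc$, with the same witnesses.
\item[(d)] If $\ax C^-_\oc\in\Gamma$, then $\Lo_\oc$ satisfies it. If $\ax V^-_\oc\in\Gamma$, then $\Hi_\oc$ satisfies it. A violation by $X,Y$ would persist in a local solution containing $X$, $Y$ and their witnesses.
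\item[(e)] If $R_\oc$ agrees with $P_\oc$ in every local solution, then $\Lo_\oc=\Hi_\oc=P_\oc$.
\end{enumerate}

\medskip\noindent\emph{Step 2: reduction to $\Theta$.}
Call $\oc$ \emph{demanding} if $\ax V^-_\oc\in\Gamma$ and $\Lo_\oc$ violates it. Call $\oc$ \emph{restrictive} if $\ax C^-_\oc\in\Gamma$ and $\Hi_\oc$ violates it. In the situation of (e), $\oc$ is neither, by (d). Since $\ax V^-_\oc$ and $\ax C^-_\oc$ together force $R_\oc=P_\oc$, no modality is both.

Put $R_\bc=\Hi_\bc$ if $\bc$ is demanding, or if the other modality $\oc$ is demanding and $\ax D^-_{\oc\bc}\in\Gamma$. Otherwise put $R_\bc=\Lo_\bc$. If $\ax D^-_{\oc\bc}\in\Gamma$ and the upper bound was chosen for $\oc$, then it was also chosen for $\bc$. So the axioms $\ax D^-$ in $\Gamma$ hold by (a) and (c). The axioms $\ax V^-$ hold by (d) and the definition of demanding. By (a), (b) and (d) we have a solution, unless the upper bound was chosen for a restrictive modality. Exchanging $\Box$ and $\Dm$ if necessary, we may therefore assume from now on that
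\[
\Theta\subseteq\Gamma,\qquad\Box\text{ is demanding},\qquad\Dm\text{ is restrictive}.
\]
In particular $P$ and $Q$ are non-empty. By \eqref{eq:chain}, (a) and (c), we have $P\subseteq\Lo_\Box\subseteq\Hi_\Box\subseteq\Hi_\Dm\subseteq P_\Dm$.

\medskip\noindent\emph{Step 3: thirteen axioms are absent from $\Gamma$.}
\begin{itemize}
\item $\ax V_\Box$ fails in the diagram, since $P\subseteq\Lo_\Box$ and $\Box$ is demanding. Similarly $\ax C_\Dm$ fails, since $\Hi_\Dm\subseteq P_\Dm$ and $\Dm$ is restrictive.
\item By \eqref{eq:chain}, each of $\ax C^-_\Box$, $\ax I^1_{\Box\Box}$, $\ax I^1_{\Dm\Box}$, $\ax D_{\Dm\Box}$ forces $R_\Box=P_\Box$. Then $\Box$ would not be demanding.
\item By \eqref{eq:chain}, each of $\ax V^-_\Dm$, $\ax M^-_\Dm$, $\ax I^2_{\Dm\Dm}$, $\ax I^2_{\Dm\Box}$ forces $R_\Dm=P_\Dm$. Then $\Dm$ would not be restrictive.
\item By \eqref{eq:chain}, each of $\ax T^-_\Box$, $\ax T^-_\Dm$, $\ax T_\Dm$ forces all members of $R_\Box$, and so all members of $P$, to contain $w$. Let $X\cup Y\in P$, with $w\in X$ say. Every solution on $\langle X,Y\rangle$ has $Y\setminus X\notin R_\Box$, and hence $X\in R_\Box$. Thus $X\in\Lo_\Box$, and $\Box$ would not be demanding.
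\end{itemize}
It follows that $\Gamma\subseteq\Theta\cup H\cup\{\ax M_\Box,\ax M_\Dm,\ax M^-_\Box,\ax C_\Box,\ax K_\Box,\ax V_\Dm,\ax K_\Dm\}$.

\medskip\noindent\emph{Step 4: using that $\Gamma$ is not critical.}
A family that contains $W$ and satisfies $\ax K$ is closed under intersections: apply $\ax K$ twice to $\co X\cup(\co Y\cup(X\cap Y))=W$.

Suppose that $\ax K_\Dm\in\Gamma$. Since $\Gamma\nsubseteq\Theta\cup H\cup G_5$, it contains one of $\ax M_\Box$, $\ax M_\Dm$, $\ax M^-_\Box$. As $P\neq\varnothing$, each of these gives $W\in P_\Dm$, by the inclusions at the end of Step 2. Then $\ax C_\Dm$ holds in the diagram, contrary to Step 3. So $\ax K_\Dm\notin\Gamma$.

Comparison with $G_1$ now gives $\ax V_\Dm\in\Gamma$. Comparison with $G_2$, $G_3$ and $G_4$ shows that $\Gamma$ meets each of
\[
\{\ax C_\Box,\ax K_\Box\},\qquad\{\ax M_\Box,\ax C_\Box\},\qquad\{\ax M_\Box,\ax M_\Dm\}.
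\]
If $\ax C_\Box\notin\Gamma$, then $\ax K_\Box,\ax M_\Box\in\Gamma$ and $W\in P$. So in every case $P$ is closed under intersections and $Q$ is closed under unions. Moreover, either $P$ is closed upwards (\emph{case I}) or $Q$ is closed downwards (\emph{case II}). Fix a case that applies.

\medskip\noindent\emph{Step 5: the solution.}
Let $A_0$ be the least member of $P$, let $B_0$ be the greatest member of $Q$, and put $E=A_0\setminus B_0$. Consider a local solution whose field contains $A_0$ and $B_0$. Any two of its edges are connected by adjacent edges, through edges $(B,W)$ in case I and through edges $(\varnothing,A)$ in case II. By Lemma \ref{lem:edge}(4), largeness does not depend on the edge. There is an edge $(B,A)$ with $A\setminus B=E$, namely $(B_0,A_0\cup B_0)$ in case I and $(A_0\cap B_0,A_0)$ in case II. By Lemma \ref{lem:edge}(2), any two large sets have a common point in $E$.

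Let $\mD$ consist of the sets in $\mB$ that include a member of $Q$, and $\mU$ of those included in a member of $P$. Put
\[
\mL=\{W\}\cup(\mD\cap\Lo_\Dm)\cup\{\co Y\mid Y\in\mU\setminus\Hi_\Box\}.
\]
Each $X\in\mD$ includes the first component of an edge: take a suitable $(B,W)$ in case I, and $(\varnothing,A_0)$ in case II. Each $Y\in\mU$ is included in the second component of an edge: take $(B_0,W)$ in case I, and a suitable $(\varnothing,A)$ in case II. Such an edge needs at most one generator besides $A_0$ and $B_0$.

Given $Z,Z'\in\mL$, take a local solution on the field generated by $A_0$, $B_0$, $Z$, $Z'$, their witnesses and their edges. This takes at most $8$ generators. By Lemma \ref{lem:edge}(1) and (3), both $Z$ and $Z'$ are large in it. Hence
\begin{equation}\label{eq:linked}
Z\cap Z'\cap E\neq\varnothing
\end{equation}
for all $Z,Z'\in\mL$, equal or not. Extend $\mL$ to a family $\mM\subseteq\mB$ that is maximal with this property.

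If $E\subseteq X\cup Y$, then $X\in\mM$ or $Y\in\mM$. Otherwise maximality gives $Z,Z'\in\mM$ with $Z\cap X\cap E=\varnothing=Z'\cap Y\cap E$, where we take $Z=W$ if $X\cap E=\varnothing$, and likewise for $Z'$. This contradicts \eqref{eq:linked}.

Now put $R_\oc=\Lo_\oc\cup(\mU\cap\mM)$ for both modalities. If $Y\in\mU\setminus\Hi_\Box$, then $\co Y\in\mM$ and so $Y\notin\mM$. Thus $\mU\cap\mM\subseteq\Hi_\Box\subseteq\Hi_\Dm$, and (a) and (b) apply. The axioms $\ax D^-$ in $\Gamma$ hold by (c). By Step 3, only $\ax V^-_\Box$ and $\ax C^-_\Dm$ remain.

If $X\cup Y\in P$, then $X,Y\in\mU$ and $E\subseteq X\cup Y$, so one of $X,Y$ is in $R_\Box$. If $X,Y\in R_\Dm$ and $X\cap Y\in Q$, then $X,Y\in\mD$, so both are in $\mM$. But $X\cap Y\subseteq B_0$ is disjoint from $E$, which contradicts \eqref{eq:linked}. So $R_\Box,R_\Dm$ is a solution.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:tiling}}

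\begin{proof}
Suppose first that $\mathcal T$ does not tile $\mathbb Z^2$, and choose $N$ such that it does not tile the $N\times N$ square. We show that the width is at most $N+r+5$. Take a diagram whose restrictions to subfields with at most that many generators are solvable. Conditions (ii)--(iv) involve $r+5$ sets and do not mention $R_\Box$, so they hold in the diagram.

There is no path $X_0,\dots,X_{N+r}$. Otherwise put $Y_j=X_j$. For $0\le i,j<N$, apply (ii) to the subpaths starting at $X_i$ and $Y_j$, and choose a tile $c$ with $t_c(i,j)\in P_\Box$. By (iii) and (iv), these choices tile the $N\times N$ square.

Let $R_\Box$ consist of the sets reachable from $R^0_\Box$ in zero or more $\leadsto$-steps, and let $R_\Dm=R^0_\Dm$. Then (i) holds. A visible member of $R_\Box$ is reached by a path of at most $N+r$ sets. The restriction to the field generated by that path is solvable, so this member is in $R^0_\Box$. Hence we have a solution.

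Now suppose that $\tau:\mathbb Z^2\to\{1,\dots,r\}$ is a tiling. Given $k$, fix $n>2^{2^{k+4}}$. Let $W=\{w,a_1,\dots,a_n,b_1,\dots,b_n\}$ and $\mB=\mathcal PW$, and put
\[
Z_i=\{a_1,\dots,a_i\}\cup\{b_{i+1},\dots,b_n\}\qquad(0\le i\le n).
\]
Let $P_\Box$ consist of
\begin{itemize}
\item the sets $Z_i$ for $0\le i\le n$;
\item the sets $W\setminus\{b_i\}$ for $1\le i\le n$;
\item the sets $W\setminus\{b_{i+1},\dots,b_{i+c},a_{j+1}\}$, where $0\le i,j<n$, $c=\tau(i,j)$ and $i+c\le n$.
\end{itemize}
Let $\mV=\{\varnothing,\{w\},Z_0,Z_n\}$, $R^0_\Box=\{Z_0\}$ and $P_\Dm=R^0_\Dm=\varnothing$.

The members of $P_\Box$ that omit $w$ are exactly the $Z_i$. The difference $Z_i\setminus Z_j$ is $\{b_{i+1},\dots,b_j\}$ if $i\le j$, and $\{a_{j+1},\dots,a_i\}$ if $i>j$. So $\co{Z_i}\cup Z_j\in P_\Box$ iff $j=i+1$, and the relation $\leadsto$ consists of the pairs $(Z_i,Z_{i+1})$. For paths starting at $X_0=Z_i$ and $Y_0=Z_j$ we get
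\[
t_c(0,0)=W\setminus\{b_{i+1},\dots,b_{i+c},a_{j+1}\},
\]
and this set is in $P_\Box$ iff $c=\tau(i,j)$. In the same way, $t_c(1,0)\in P_\Box$ iff $c=\tau(i+1,j)$, and $t_c(0,1)\in P_\Box$ iff $c=\tau(i,j+1)$. Thus (ii)--(iv) hold.

The diagram is unsolvable, because (i) would force $Z_n\in R_\Box$. A field $\mC$ generated by $\mV$ and at most $k$ further sets has at most $2^{2^{k+4}}$ members, so it omits some $Z_m$ with $0<m<n$. Then $R_\Box=\mC\cap\{Z_i\mid i<m\}$ and $R_\Dm=\varnothing$ solve the restriction to $\mC$. So the diagram is a $k$-counterexample.
\end{proof}

\end{document}
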